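\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\trk}{\mathrm{TRK}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Slice Selection at Most Doubles the Asymptotic Rate of\\
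Randomized Kaczmarz on Large Gaussian Tensor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor randomized Kaczmarz (TRK) solves a t-product system $\cA\cX=\cB$ by projections that each use one randomly sampled row slice. We bound what can be gained by choosing the slices in any other way, even with knowledge of the solution. We take $\cA\in\R^{m\times\ell\times n}$ and the solution in $\R^{\ell\times p\times n}$ to be Gaussian, let $\ell\to\infty$ with $m/\ell\to\alpha\ge1$ and $np\to\infty$, and only then let the number $T$ of passes grow. For $\alpha=1$, the least relative squared error over all schedules is asymptotic to $(4\pi T)^{-1/2}$, which uniform sampling reaches in twice as many passes. For $\alpha>1$, no schedule doubles the convergence exponent of uniform sampling. The best speed-up tends to $2$ as $\alpha\downarrow1$ and is $1+1/\alpha+O(\alpha^{-2})$ for large $\alpha$. The cyclic order is within a factor $1.16$ of the best exponent, yet it is optimal for no $\alpha>1$: reshuffling at long intervals is strictly faster. The main tool is a sharp ballot inequality. Among products of a given length in $m$ free projections of equal trace, the cyclic product has the smallest trace.
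\end{abstract}

\section{Introduction}

Large problems in imaging and data analysis are often solved by methods that read a small part of the data at each step. The order of reading is left to the user, and much effort has gone into choosing it well. For multidimensional data, Ma and Molitor \cite{MM} introduced tensor randomized Kaczmarz (TRK), proved that it converges linearly in expectation, and tested it with uniform sampling on Gaussian tensors. They note that other sampling distributions are possible. Adaptive rules \cite{Tang} and cyclic or shuffled orders \cite{Wang} have since been analyzed.

Each of these analyses bounds the error of a particular rule from above. To learn how much room remains, one needs a lower bound for all rules at once. We prove such a bound for the Gaussian test problem of \cite{MM} in high dimension.

\subsection{Row selection in Kaczmarz methods}

For matrices, Strohmer and Vershynin \cite{SV} showed that their estimate for randomized Kaczmarz is sharp up to a constant. That lower bound concerns their own sampling rule, and greedy rules can be faster \cite{Nutini,HM}. Recht and R\'e \cite{RR} asked when sampling without replacement is better than sampling with replacement. Yu and Diakonikolas \cite{YD} recently gave tight bounds for a fixed cyclic order.

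The closest work is that of De Sa, Ahle, Bulatov and R\'e \cite{DeSa}, who model Kaczmarz steps on Gaussian matrices by free projections. For square matrices, they find that the mean squared error after $T$ passes is asymptotic to $(2\pi T)^{-1/2}$ under uniform sampling or back-and-forth sweeps, and to $(4\pi T)^{-1/2}$ under a fixed cyclic order. They recommend the fixed order. Their comparison of three rules leaves open whether some other rule is better still.

\subsection{Tensor linear systems}

Let $\cA\in\R^{m\times\ell\times n}$, $\cX^\star\in\R^{\ell\times p\times n}$ and $\cB=\cA\cX^\star$, where the product is the t-product of Kilmer and Martin \cite{KM}. A Fourier transform along the third mode splits this system into $n$ matrix systems with $p$ right-hand sides each. As shown in \cite{MM}, a TRK step performs a Kaczmarz step on all of them, \emph{with the same row index}.

This shared index is what makes a universal lower bound possible. A greedy rule can exploit the fluctuations of one residual vector, but one choice among $m$ slices cannot do so for $np$ residual vectors at once. When $np$ is large, we show that the error depends only on the pattern of repetitions in the index sequence. Finding the best rule then becomes an extremal problem about words.

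\subsection{Contributions}

All results concern Gaussian $\cA$ and $\cX^\star$ in the limit $\ell\to\infty$, $m/\ell\to\alpha\ge1$, $np\to\infty$, with the number of passes fixed. Convergence exponents describe the decay per pass of the limiting squared error.

We give an explicit lower bound on the error of every index sequence (Theorem~\ref{thm:lower}). It comes from an exact extremal property of the cyclic word (Theorem~\ref{thm:ballot}). For $\alpha=1$, it shows that the constant found in \cite{DeSa} for the cyclic order is optimal among all rules. For $\alpha>1$, let $\gamma_\opt$, $\gamma_\cyc$ and $\gamma_\trk$ be the exponents of the best rule, the cyclic order and uniform sampling. We prove in Theorem~\ref{thm:main} that
\[
\gamma_\cyc<\gamma_\opt\le\min\{2(\alpha-1-\ln\alpha),\,\alpha\}<\min\{2\gamma_\trk,\;1.16\,\gamma_\cyc\},
\]
and that the factor $2$ in front of $\gamma_\trk$ is best possible. The first inequality comes from an explicit schedule: keep one random order for many passes, then draw a new one (Theorem~\ref{thm:reshuffle}). We do not determine $\gamma_\opt$ exactly.

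\section{Background and notation}

\subsection{Notation}

Calligraphic letters denote tensors, and $\cA_{i::}$ is the $i$th row slice of $\cA$. Tensors carry the Frobenius inner product. A \emph{word} is a finite sequence $w=i_1\cdots i_t$ of letters from $[m]=\{1,\dots,m\}$. Its length is $|w|$ and its reversal is $\bar w$. A word is \emph{cyclic} if it is an initial segment of $\sigma\sigma\sigma\cdots$ for some ordering $\sigma$ of $[m]$. For any operators $Q_1,\dots,Q_m$ we write $Q_w=Q_{i_1}\cdots Q_{i_t}$. A \emph{pass} is $m$ steps, and $a_+=\max\{a,0\}$.

\subsection{Free projections and the stack chain}

Fix $m\ge2$ and $\delta\in(0,1)$, and put $q=\delta/(1-\delta)$.

\begin{definition}
A \emph{stack} is a word with no two equal adjacent letters. Its \emph{top} is its first letter. The \emph{stack chain} reads a letter $i$ as follows. It first removes the top if the top is $i$. Then, independently with probability $\delta$, the step is \emph{marked} and $i$ is placed on top.
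\end{definition}

Give real functions on stacks the inner product $\langle f,f'\rangle=\sum_gq^{|g|}f(g)f'(g)$. The transition operator for the letter $i$ is
\[
(Q_if)(g)=(Q_if)(ig)=(1-\delta)f(g)+\delta f(ig)\qquad\text{for $g$ not starting with $i$.}
\]
It averages over the pairs $\{g,ig\}$ with respect to the weights $q^{|g|}$, so it is an orthogonal projection. For a real polynomial $X$ in the $Q_i$, set
\[
f_X=X\one_\emptyset,\qquad \tau(X)=f_X(\emptyset)=\langle\one_\emptyset,X\one_\emptyset\rangle.
\]
Thus $\tau(Q_w)$ is the probability that an empty stack is empty again after reading $w$. More generally, since $Q_{\bar w}=Q_w^*$,
\begin{equation}\label{eq:law}
q^{|g|}f_{Q_{\bar w}}(g)=\Prob(\text{reading $w$ from $\emptyset$ ends at $g$}).
\end{equation}

This is the usual free product construction \cite{NS}, written as a Markov chain. It is also an instance of the link between systematic scans and Hecke algebras used by Diaconis and Ram \cite{DR}. The next two facts are standard, and Appendix~\ref{app:facts} proves them in this notation. Write $\mathring Q_i=Q_i-(1-\delta)I$ and $H_S=\sum_{i\in S}(I-Q_i)$.

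\begin{fact}\label{fact:free}
For every stack $g$, $f_{\mathring Q_g}=(1-\delta)^{|g|}\one_g$. The functional $\tau$ is a trace, and the $Q_i$ are free projections with $\tau(Q_i)=1-\delta$. Moreover $f_{XQ_i}=Q_i'f_X$, where $Q_i'$ performs the update $Q_i$ at the bottom of the stack.
\end{fact}

\begin{fact}\label{fact:norms}
Let $\delta=1/\ell$.
\begin{enumerate}
\item[(a)] If $|S|<\ell/16$, the nonzero spectrum of $H_S$ lies within $4\sqrt{|S|/\ell}$ of $1$.
\item[(b)] Let $\chi_j$ be the sum of $\mathring Q_g$ over stacks of length $j$. If $\ell\to\infty$ and $m/\ell\to\alpha>1$, then $\limsup\norm{\chi_j}\le(2j+1)\alpha^{j/2}$ for each fixed $j$.
\end{enumerate}
\end{fact}

\section{Tensor Kaczmarz with an arbitrary schedule}

Given a word $w=i_1\cdots i_t$, called the \emph{schedule}, start from $\cX^0=0$ and apply the update of \cite{MM},
\[
\cX^{s}=\cX^{s-1}-\cA_{i_s::}^*(\cA_{i_s::}\cA_{i_s::}^*)^{-1}(\cA_{i_s::}\cX^{s-1}-\cB_{i_s::}),\qquad s=1,\dots,t.
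\]
Let $\cP_i=\cA_{i::}^*(\cA_{i::}\cA_{i::}^*)^{-1}\cA_{i::}$ and $\cQ_i=\mathcal I-\cP_i$. These are orthogonal projections, and the error $\cE^t=\cX^t-\cX^\star$ equals $\cQ_{\bar w}\cE^0$. The relative squared error is therefore
\[
\eps(w):=\frac{\norm{\cE^t}_F^2}{\norm{\cE^0}_F^2}=\frac{\langle\cE^0,\cQ_{w\bar w}\cE^0\rangle}{\norm{\cE^0}_F^2}\in[0,1].
\]
It does not increase when $w$ is extended.

\begin{assumption}\label{ass}
The entries of $\cA$ and $\cX^\star$ are independent standard Gaussians, $m\ge\ell$, and
\[
\ell\to\infty,\qquad m/\ell\to\alpha\in[1,\infty),\qquad np\to\infty.
\]
The stack chain is taken with $\delta=1/\ell$.
\end{assumption}

The product $np$ may grow arbitrarily slowly. The inverses in the update exist almost surely. Normalizing the row slices, as some experiments in \cite{MM} do, does not change $\cP_i$.

\begin{theorem}\label{thm:transfer}
Under Assumption~\ref{ass}, for every fixed $T$,
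\[
\max_{|w|\le Tm}\left|\frac{\langle\cE^0,\cQ_w\cE^0\rangle}{\norm{\cE^0}_F^2}-\tau(Q_w)\right|\to0\quad\text{in probability.}
\]
In particular, $\max_{|w|\le Tm}|\eps(w)-\tau(Q_{w\bar w})|\to0$ in probability and in mean.
\end{theorem}

Asymptotic freeness alone does not give this, since the words have growing length and may depend on the data. The proof, in Appendix~\ref{app:transfer}, first reduces each word to a bounded number of sets of letters. Because the maximum is over all words, the theorem covers every selection rule, including rules that know $\cX^\star$.

\section{A limit on convergence}

We now solve the extremal problem for $\tau(Q_w)$. The result is exact and involves no limit.

\begin{theorem}[Ballot inequality]\label{thm:ballot}
Let $Q_1,\dots,Q_m$ be free projections of trace $1-\delta$, and let $N$ be binomial with parameters $t\ge1$ and $\delta$. Every word $w$ of length $t$ satisfies
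\[
\tau(Q_w)\ge\E\left(1-\frac{mN}{t}\right)_+,
\]
with equality if $w$ is cyclic.
\end{theorem}

The idea is to condition on the number of marks. Given $r$ marks, we show that each letter ends on top with probability at most $r/t$, and then take a union bound. The first step is the monotonicity argument behind the censoring inequality of Peres and Winkler \cite{PW}, applied here to each coefficient of a generating polynomial.

\begin{proof}
Freeness determines all mixed moments, so we may use the stack chain. Let $w=i_1\cdots i_t$, and let $\xi$ be a formal variable. Let $C_s(g)$ be the sum of $\xi^{\text{number of marks}}$ over all markings of the first $s$ steps that lead from $\emptyset$ to $g$. Put $F_s(g)=\xi^{-|g|}C_s(g)$, and write $\preceq$ for coefficientwise inequality. With $i=i_s$, let $g^-$ denote $g$ with its top removed if that top is $i$. The definition of the chain gives
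\begin{equation}\label{eq:rec}
F_s(g)=F_{s-1}(g^-)+\xi F_{s-1}(ig^-).
\end{equation}

We claim that $F_s(h)\preceq F_s(g)$ whenever the stack $g$ is a subsequence of the stack $h$. This holds for $F_0=\one_\emptyset$. If $g$ is a subsequence of $h$, then so is $g^-$. Since $g^-$ does not start with $i$, it is a subsequence of $h^-$. Hence $ig^-$ is a subsequence of $ih^-$, and \eqref{eq:rec} proves the claim by induction. In particular,
\begin{equation}\label{eq:mono}
C_s(ag)\preceq\xi\,C_s(g)\qquad\text{for every letter $a$ such that $ag$ is a stack.}
\end{equation}

Fix a letter $a$, and let $A_s$ be the sum of $C_s(g)$ over stacks with top $a$, so that $A_0=0$. If $i_s=a$, the top after step $s$ is $a$ exactly when that step is marked, and $A_s=\xi(1+\xi)^{s-1}$. If $i_s\ne a$ and $g$ has top $a$, then \eqref{eq:mono} gives
\[
C_s(g)=C_{s-1}(g)+C_{s-1}(i_sg)\preceq(1+\xi)C_{s-1}(g).
\]
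By induction, $A_t\preceq\xi(1+\xi)^{t-1}$.

Summing over $a$, at most $m\binom{t-1}{r-1}=\frac{mr}{t}\binom tr$ of the $\binom tr$ markings with $r$ marks leave a nonempty stack. Given $N=r$, the final stack is thus empty with probability at least $(1-mr/t)_+$. This proves the inequality. Equality for cyclic words is the case $g=\emptyset$ of Lemma~\ref{lem:cyclic} below.
\end{proof}

While a cyclic word is read, we describe a stack of length $j$ by its \emph{gaps} $(d_1,\dots,d_j)$. Here $d_1\in[m]$ is the number of steps until the top is next read, and for $a\ge2$, $d_a\in[m-1]$ is the number of further steps until the $a$th letter is read. This is a bijection between stacks and gap vectors. A step of the chain lowers $d_1$ by one, deletes it if it reaches zero, and then prepends the gap $m$ if the step is marked. Let $v(g)=d_1+\dots+d_j$.

\begin{lemma}\label{lem:cyclic}
If $w$ is cyclic of length $t$, and $N$ is as in Theorem~\ref{thm:ballot}, then
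\[
f_{Q_w}(g)=\E\left[(1-mN/t)\,\one\{v(g)+mN\le t\}\right].
\]
\end{lemma}

\begin{proof}
Each step replaces $v$ by $(v-1)_+$ and adds $m$ if it is marked. If $N_s$ counts the marks in the last $s$ steps, the final value is
\[
\max\Big\{v(g)+mN-t,\ \max_{1\le s\le t}(mN_s-s+1)\Big\}.
\]
It vanishes exactly when $v(g)+mN\le t$ and $mN_s<s$ for all $s$. The ballot theorem \cite{Takacs} states that, for $t$ exchangeable nonnegative integers with total $b$, the $s$th partial sum is below $s$ for all $s$ with probability $(1-b/t)_+$. Apply it conditionally on $N$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold, fix $T,\eta>0$, and let $N$ be Poisson with mean $2\alpha T$. With probability tending to one, every schedule of length at most $Tm$ satisfies
\[
\eps(w)\ge\max\left\{\E\Big(1-\frac{N}{2T}\Big)_+,\ e^{-\alpha T}\right\}-\eta.
\]
\end{theorem}

\begin{proof}
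We may assume $|w|=t=\lfloor Tm\rfloor$. By Theorem~\ref{thm:transfer}, it suffices to bound $\tau(Q_{w\bar w})$. The first bound follows from Theorem~\ref{thm:ballot} for the word $w\bar w$ and the Poisson limit of the binomial law.

For the second, let $\mu$ be the probability law in \eqref{eq:law}. It is supported on subsequences of $\bar w$, whose weights $q^{|g|}$ sum to at most $(1+q)^t=(1-\delta)^{-t}$. By Cauchy--Schwarz,
\[
\tau(Q_{w\bar w})=\sum_gq^{-|g|}\mu(g)^2\ge(1-\delta)^t\to e^{-\alpha T}.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} also holds with relaxation parameters in $[0,1]$ and for convex combinations of iterates. The error is then a convex combination $\sum_uc_u\cQ_{\bar u}\cE^0$ over subsequences $u$ of $w$, with relative squared norm $\sum c_uc_{u'}\tau(Q_{u\bar u'})+o(1)$. Each nonempty word $u\bar u'$ can be padded to length $2t$ by repeating a letter, which gives the first bound. The support argument applies to the mixture of the laws $\mu$ and gives the second.
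\end{remark}

\begin{remark}
The condition $np\to\infty$ cannot be dropped. Let $n=p=1$ and fix $c>1$. Half-spaces have VC dimension $\ell+1$, so the fraction of rows in each half-space is within $O(\alpha^{-1/2})$ of its Gaussian measure, uniformly and with probability tending to one \cite[Chapter~8]{Vershynin}. For large $\alpha$, every unit vector therefore has inner product at least $c$ with some row. All squared row norms are $(1+o(1))\ell$, so projecting onto the farthest hyperplane gives $\eps\le e^{-c^2\alpha T}+o(1)$ after $T$ passes.
\end{remark}

\section{Analysis of the best possible speed-up}

Assumption~\ref{ass} is in force throughout this section. For integers $T\ge1$, let $\eps_\trk(T)$ and $\eps_\cyc(T)$ be the limits of $\E\,\eps(w)$ after $T$ passes of uniform sampling and of the cyclic order. Define
\[
\eps_\opt(T)=\liminf_{\ell\to\infty}\E\min_{|w|\le Tm}\eps(w),\qquad
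\gamma_\bullet=\limsup_{T\to\infty}\Big(-\frac1T\ln\eps_\bullet(T)\Big)
\]
for $\bullet\in\{\trk,\cyc,\opt\}$.

\subsection{Uniform sampling and the cyclic order}

We first need two benchmarks. High-dimensional limits for uniform sampling were obtained by Paquette, Lee, Pedregosa and Paquette \cite{Paquette}, and both asymptotics for $\alpha=1$ below are in \cite{DeSa}. We claim no novelty for the benchmarks, but the stack chain gives short derivations in the form we need.

\begin{lemma}\label{lem:trk}
If $\alpha=1$, then $\eps_\trk(T)\sim(2\pi T)^{-1/2}$. With $\alpha_0=(7+3\sqrt5)/2$,
\[
\gamma_\trk=\begin{cases}
2(\sqrt\alpha-1)^2,&1<\alpha\le\alpha_0,\\[2pt]
\tfrac12\big(\alpha+1+\sqrt{\alpha^2-6\alpha+1}\big),&\alpha>\alpha_0.
\end{cases}
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact:free}, $\E\,\tau(Q_{w\bar w})$ is the probability of return to $\emptyset$ in $Tm$ steps for the kernel $\frac1m\sum_iQ_iQ_i'$. This chain reads a uniform letter at the top and then at the bottom. Consider a stack of $j$ distinct letters. Up to events of probability $O((j+1)/m^2)$, it changes in only two ways. It gains a new letter with probability $2\delta$, or $\delta$ if $j=0$. It loses an end letter with probability $2/m$ if $j\ge2$, or $1/m$ if $j=1$. Hence the length converges to a birth--death process with up and down rates $\alpha$ and $1$ between states $0$ and $1$, and $2\alpha$ and $2$ between all other neighbors. Its return probability to $0$ is $\eps_\trk(T)$.

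The process is reversible for the weights $\alpha^j$. Minus its generator is unitarily equivalent to a Jacobi matrix with eventually constant entries, whose essential spectrum starts at $2(\sqrt\alpha-1)^2$. The first basis vector is cyclic, so $\gamma_\trk$ is the bottom of the spectrum. An eigenvalue $\gamma$ below the essential spectrum has an eigenfunction with $F_j=B^{j-1}$ for $j\ge1$, where $0<B<\alpha^{-1/2}$. The equations at $j\ge2$, $j=1$ and $j=0$ read
\[
\gamma=2(1-B)(\alpha-1/B),\qquad F_0=2/B-1,\qquad \gamma F_0=\alpha(F_0-1).
\]
They reduce to $B=2/\gamma$ and $\gamma^2-(\alpha+1)\gamma+2\alpha=0$. We need a root $\gamma>2\sqrt\alpha$. There is at most one, since the roots have product $2\alpha$. It exists exactly when $\alpha+1>3\sqrt\alpha$, that is, when $\alpha>\alpha_0$.

For $\alpha=1$, let $b(s)$ and $b_1(s)$ be the Laplace transforms of the passage times from $2$ to $1$ and from $1$ to $0$. Then $b=2/(s+4-2b)$ and $b_1=1/(s+3-2b)$, so $1-b\sim\sqrt{s/2}$ and $1-b_1\sim\sqrt{2s}$ as $s\downarrow0$. The return probability is decreasing and has transform $1/(s+1-b_1)\sim(2s)^{-1/2}$. Karamata's Tauberian theorem completes the proof.
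\end{proof}

For $\alpha>1$, define $\theta>0$ and three derived constants by
\begin{equation}\label{eq:params}
\alpha(1-e^{-2\theta})=2\theta,\qquad z=e^{-\theta},\qquad y=\alpha z=\frac{\theta}{\sinh\theta}<1,\qquad \lambda=e^{\theta-\alpha(1-z)}.
\end{equation}
Then $\lambda^2=e^{-\alpha(1-z)^2}$. If $N$ and $N'$ are Poisson with means $\alpha T$ and $yT$, then
\begin{equation}\label{eq:tilt}
\Prob(N=r)=\lambda^Tz^{T-r}\,\Prob(N'=r).
\end{equation}
Every atom of $N'$ has mass at most $(yT)^{-1/2}$. With $C_0=y^{-1/2}/(1-z)$, it follows that
\begin{equation}\label{eq:tail}
\Prob(N\le T-u)\le C_0T^{-1/2}\lambda^Tz^u\qquad(u\ge0).
\end{equation}

\begin{lemma}\label{lem:cyc}
If $\alpha=1$, then $\eps_\cyc(T)\sim(4\pi T)^{-1/2}$. If $\alpha>1$, then $\gamma_\cyc=\alpha(1-z)^2$.
\end{lemma}

\begin{proof}
The reversal of a cyclic word is cyclic, so we need the squared norm of the function in Lemma~\ref{lem:cyclic}. Stacks of length $j$ have total weight tending to $\alpha^j$. Their gaps, divided by $m$, converge in law to independent uniform variables $U_1,\dots,U_j$ on $[0,1]$. Those with $v\le Tm$ have total weight at most $(qTm)^j/j!$. Dominated convergence gives
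\[
\eps_\cyc(T)=\sum_{a=0}^{T-1}\nu_a\Big(\E\big[(1-N/T)\one\{N\le T-1-a\}\big]\Big)^2,
\]
where $N$ is Poisson with mean $\alpha T$, $\nu_a=\nu([a,a+1))$, and $\nu=\sum_{j\ge0}\alpha^j\,\mathrm{Law}(U_1+\dots+U_j)$.

If $\alpha=1$, the expectation telescopes to $\Prob(N=T-1-a)$, and $\nu_a\to2$ by the renewal theorem. The local central limit theorem gives the claim.

If $\alpha>1$, then $z^{2u}\nu(du)$ is the renewal measure of the probability density $\alpha z^{2u}$ on $[0,1]$. Hence $\nu_az^{2a}$ lies between two positive constants. By \eqref{eq:tail}, every term of the sum is $O(\lambda^{2T}/T)$. By \eqref{eq:tilt}, the term with $T-1-a=\lfloor yT\rfloor$ is at least a positive constant times $\lambda^{2T}/T$.
\end{proof}

\subsection{Occasional reshuffling beats the cyclic order}

Theorem~\ref{thm:ballot} might suggest that the cyclic order also minimizes the error. However, the error involves the palindrome $w\bar w$, which is not cyclic, and the suggestion is false.

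\begin{theorem}\label{thm:reshuffle}
Let Assumption~\ref{ass} hold with $\alpha>1$, and fix integers $K,L\ge1$. Let $w=\sigma_1^L\cdots\sigma_K^L$, where the $\sigma_b$ are independent uniform orderings of $[m]$, each repeated $L$ times. There is a constant $C_1$, depending only on $\alpha$, such that
\[
\limsup_{\ell\to\infty}\E\,\eps(w)\le\Big(\frac{C_1}{\sqrt L}\Big)^Ke^{-\gamma_\cyc KL}.
\]
Taking $L>C_1^2$ and letting $K\to\infty$ gives $\gamma_\opt>\gamma_\cyc$.
\end{theorem}

A run of $L$ cyclic passes gains a factor $L^{-1/2}$ beyond its exponential rate. The proof shows that each reshuffle earns this factor again, at a cost bounded independently of $L$. We first estimate one run, and then join the runs.

\begin{proof}
\emph{One run.} Let $\Psi=\E\,Q_{\sigma^L\bar\sigma^L}$ for a uniform ordering $\sigma$. By symmetry, $f_\Psi$ takes one value $\psi_j$ on all stacks of $j$ distinct letters. With $\beta=\int_0^1z^u\,du$, we claim that for each fixed $j$,
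\begin{equation}\label{eq:psi}
\limsup_{\ell\to\infty}\psi_j\le C_0L^{-1/2}\lambda^{2L}(j+2)\beta^j.
\end{equation}

The number $\psi_j$ is the probability that such a stack is empty after reading $\sigma^L$ and then $\bar\sigma^L$. Suppose that the stack has gaps $g=(d_1,d_2,\dots)$ after $\sigma^L$. For the reversed order, its gaps are $(m+1-d_1,m-d_2,\dots)$. Put $\zeta=z^{1/m}$ and $G(g)=\prod_a\zeta^{m-d_a}$. Apply Lemma~\ref{lem:cyclic}, the Poisson limit for the values $N\le L$, and \eqref{eq:tail}. Uniformly in $g$, the second half empties the stack with probability at most
\begin{equation}\label{eq:second}
(1+o(1))\,C_0L^{-1/2}\lambda^LG(g).
\end{equation}

To bound the mean of $G$ after the first half, define a function of gap vectors by
\[
V(\emptyset)=2,\qquad V(d,g)=\zeta^dV(g)+(\zeta^{m-d}-\zeta^{m+d})G(g).
\]
Induction gives $V\ge G$. Direct substitution gives $V(0,g)=V(g)$ and
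\[
V(m,g)=zV(g)+(1-z^2)G(g),\qquad V(d-1,g)=\zeta^{-1}V(d,g)-(\zeta^{-1}-\zeta)G(d,g).
\]
Kill the chain, setting $V=G=0$, if a step that removes a letter is also marked. During the first half this has probability at most $\delta(j+Lm\delta)=o(1)$. From a nonempty state with values $V$ and $G$, the identities above bound the expected next value of $V$ by
\[
\big(1-\delta(1-z)\big)\big(\zeta^{-1}V-(\zeta^{-1}-\zeta)G\big)+\delta(1-z^2)\zeta G.
\]
By \eqref{eq:params}, the coefficient of $G$ is $(\alpha(1-z^2)-2\theta+o(1))/m=o(1/m)$. The coefficient of $V$ is $1+(\ln\lambda+o(1))/m$. From the empty state, the expected next value is
\[
2-2\delta(1-z)+\delta(1-z^2)=2\big(1+(\ln\lambda+o(1))/m\big).
\]
Since $G\le V$, the mean of $G$ after $Lm$ steps is at most $(1+o(1))\lambda^L$ times the initial mean of $V$.

Finally,
\[
V(d_1,\dots,d_j)\le2\zeta^{d_1+\dots+d_j}+\sum_{a=1}^j\zeta^{d_1+\dots+d_{a-1}}G(d_a,\dots,d_j).
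\]
For uniform $\sigma$, the initial gaps divided by $m$ converge in law to independent uniform variables. The mean of the right side therefore tends to $(j+2)\beta^j$. With \eqref{eq:second}, this proves \eqref{eq:psi}.

\emph{Joining the runs.} Let $e_b=\E\,\tau(Q_{u\bar u})$ for $u=\sigma_1^L\cdots\sigma_b^L$, and let $\Theta=\E\,Q_{\bar uu}$. Here $0\le b<K$ and $e_0=1$. By independence and the trace property,
\[
e_{b+1}=\tau(\Psi\Theta)=\sum_g\mu(g)f_\Psi(g),\qquad \mu(g)=q^{|g|}f_\Theta(g).
\]
By \eqref{eq:law}, $\mu$ is the law of the stack after a random word that uses each letter at most $2KL$ times. Counting marks, $\mu$ gives mass at most $m(2KL\delta)^2=o(1)$ to stacks with a repeated letter. It gives mass at most $2KLm\delta/J$ to stacks longer than $J$. Also, by Fact~\ref{fact:free},
\[
(1-\delta)^j\mu(|g|=j)=\tau(\chi_j\Theta)=\E\,\tau(Q_u\chi_jQ_{\bar u})\le\norm{\chi_j}\,e_b.
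\]
Use $0\le f_\Psi\le1$, Fact~\ref{fact:norms}(b) and \eqref{eq:psi}. Letting $\ell\to\infty$ and then $J\to\infty$ gives
\[
\limsup e_{b+1}\le C_1L^{-1/2}\lambda^{2L}\limsup e_b,\qquad C_1=C_0\sum_{j\ge0}(2j+1)(j+2)(\sqrt\alpha\,\beta)^j.
\]
The series converges, because $\alpha\beta^2<\alpha\int_0^1z^{2u}\,du=1$ by Cauchy--Schwarz. Iterate over $b$ and apply Theorem~\ref{thm:transfer}.
\end{proof}

\subsection{The factor two}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] If $\alpha=1$, then $\eps_\opt(T)\sim(4\pi T)^{-1/2}\sim\eps_\trk(2T)$ as $T\to\infty$.
\item[(b)] If $\alpha>1$ and $\Gamma=\min\{2(\alpha-1-\ln\alpha),\alpha\}$, then
\[
\gamma_\cyc<\gamma_\opt\le\Gamma<\min\{2\gamma_\trk,\ 1.16\,\gamma_\cyc\}.
\]
\item[(c)] The ratio $\gamma_\opt/\gamma_\trk$ tends to $2$ as $\alpha\downarrow1$, and equals $1+1/\alpha+O(\alpha^{-2})$ as $\alpha\to\infty$.
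\end{enumerate}
\end{theorem}

\begin{proof}
Let $N$ be Poisson with mean $2\alpha T$. For $\alpha=1$,
\[
\E(1-N/(2T))_+=\Prob(N=2T-1)\sim(4\pi T)^{-1/2}.
\]
Theorem~\ref{thm:lower} and Lemmas~\ref{lem:trk} and~\ref{lem:cyc} now give (a).

For $\alpha>1$, Stirling's formula gives
\[
\E(1-N/(2T))_+\ge\frac{\Prob(N=2T-1)}{2T}=e^{-2T(\alpha-1-\ln\alpha)+o(T)}.
\]
Thus $\gamma_\opt\le\Gamma$ by Theorem~\ref{thm:lower}, and $\gamma_\cyc<\gamma_\opt$ by Theorem~\ref{thm:reshuffle}. With $s=\sqrt\alpha$, the function $4(s-1)^2-2(s^2-1-2\ln s)$ vanishes at $1$ and has derivative $4(s-1)^2/s$. This proves $\Gamma<2\gamma_\trk$ for $\alpha\le\alpha_0$. For $\alpha>\alpha_0$, we have $2\gamma_\trk>\alpha\ge\Gamma$.

To compare $\Gamma$ with $\gamma_\cyc$, put $A=y-1-\ln y$ and $B=\theta\tanh(\theta/2)$. Then \eqref{eq:params} gives
\[
\frac{\Gamma}{\gamma_\cyc}=\min\Big\{1+\frac AB,\ \frac1{(1-e^{-\theta})^2}\Big\},\qquad
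\frac{dA/d\theta}{dB/d\theta}=\frac{1-y}{1+y}\cdot\frac{\theta\cosh\theta-\sinh\theta}{\theta(\cosh\theta-1)}.
\]
The first factor on the right increases with $\theta$. So does the second, since it is a quotient of power series with positive coefficients whose ratios $2r/(2r+1)$ increase. As $A$ and $B$ vanish at $\theta=0$, the quotient $A/B$ increases. The other entry of the minimum decreases. At $\theta=2.66$ the two entries are $1.154\ldots$ and $1.156\ldots$, so the minimum is always below $1.16$. This proves (b).

As $\alpha\downarrow1$, we have $\theta\sim\alpha-1$, so $\gamma_\cyc$, $\Gamma$ and $2\gamma_\trk$ are all asymptotic to $(\alpha-1)^2$. As $\alpha\to\infty$, we have $\Gamma=\alpha$, $\gamma_\cyc=\alpha-O(\alpha e^{-\alpha/2})$ and $\gamma_\trk=\alpha-1+O(1/\alpha)$. This proves (c).
\end{proof}

\section{Numerical values}

Table~\ref{tab} evaluates the formulas above. Its last three rows use the aspect ratios $100/30$, $100/15$ and $500/20$ of the experiments in \cite{MM}. The entries are limiting values, not simulations at those sizes.

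The guarantee in \cite{MM} contracts by $1-\sigma_{\min}(\E\,\mathrm{bcirc}(\cP_i))$ per step. By the Marchenko--Pastur law at frequency zero, under uniform sampling it certifies an exponent of at most $(\sqrt\alpha-1)^2$ in our limit. At $\alpha=25$, most of the gap between that guarantee and the best exponent lies in the analysis: changing the selection rule gains less than five percent.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$\alpha$&$(\sqrt\alpha-1)^2$&$\gamma_\trk$&$\gamma_\cyc$&$\Gamma$&$\gamma_\opt/\gamma_\trk$ lies in\\
\midrule
$2$&$0.172$&$0.343$&$0.603$&$0.614$&$[1.75,1.79]$\\
$10/3$&$0.682$&$1.364$&$2.122$&$2.259$&$[1.55,1.66]$\\
$20/3$&$2.503$&$5.005$&$6.198$&$6.667$&$[1.23,1.34]$\\
$25$&$16$&$23.909$&$24.9998$&$25$&$[1.04,1.05]$\\
\bottomrule
\end{tabular}
\caption{Exponents per pass of the squared error, and the best possible speed-up.}
\label{tab}
\end{table}

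\section{Conclusion}

On Gaussian tensor systems in the limit of Assumption~\ref{ass}, slice selection can at most double the asymptotic rate of TRK, and it gains little on tall systems. The cyclic order is optimal to leading order for square systems. For overdetermined systems it is nearly optimal, but occasional reshuffling is strictly better.

The exact value of $\gamma_\opt$ for $\alpha>1$ remains open, as does the regime in which the number of passes grows with the dimension. Our bounds do not cover over-relaxation, momentum, projections onto several slices at once, or different indices at different frequencies.

\appendix

\section{Proofs for properties of the stack chain}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fact:free}]
If $g$ does not start with $i$, then $\mathring Q_i\one_g=(1-\delta)\one_{ig}$. This gives the formula for $f_{\mathring Q_g}$. It follows that $\tau(\mathring Q_g)=0$ for every nonempty stack $g$, which says that $\tau(Q_i)=1-\delta$ and that the $Q_i$ are free. Since
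\begin{equation}\label{eq:square}
\mathring Q_i^2=(2\delta-1)\mathring Q_i+\delta(1-\delta)I,
\end{equation}
the $\mathring Q_g$ span all polynomials. As $\mathring Q_g^*=\mathring Q_{\bar g}$, we obtain $f_{X^*}(g)=f_X(\bar g)$. Applying this to $XQ_i=(Q_iX^*)^*$ gives $f_{XQ_i}=Q_i'f_X$. Finally, $\tau(XQ_i)$ and $\tau(Q_iX)$ both equal $(1-\delta)f_X(\emptyset)+\delta f_X(i)$, so $\tau$ is a trace.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:norms}]
The vectors $b_g=q^{-|g|/2}\one_g$ form an orthonormal basis. The range of $I-Q_i$ has the orthonormal basis $\sqrt{1-\delta}\,b_{ig}-\sqrt\delta\,b_g$, where $g$ does not start with $i$. Hence $H_S=\Xi\Xi^*$ with $\Xi=\sqrt{1-\delta}\,U-\sqrt\delta\,W$. Here $U$ is the inclusion of the closed span of $\{b_{ig}:i\in S\}$, and $Wb_{ig}=b_g$. Since $\norm W\le\sqrt{|S|}$, a nonempty $S$ as in (a) satisfies
\[
\norm{\Xi^*\Xi-I}\le\delta+2\sqrt{|S|\delta}+|S|\delta\le4\sqrt{|S|\delta}.
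\]
This proves (a).

For $S=[m]$ we also have $\norm{W^*f}\ge\sqrt{m-1}\,\norm f$. The spectrum of $H=H_{[m]}$ therefore lies within $o(1)$ of $[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2]$. Now $\chi_0=I$ and $\chi_1=m\delta I-H$, and \eqref{eq:square} gives
\[
\chi_1\chi_j=\chi_{j+1}+(2\delta-1)\chi_j+(m-\one\{j>1\})\delta(1-\delta)\chi_{j-1}\qquad(j\ge1).
\]
So $\chi_j$ is a polynomial in $H$. Its coefficients converge to those of
\[
h\mapsto\alpha^{j/2}\big(\mathsf U_j(c)-\alpha^{-1/2}\mathsf U_{j-1}(c)\big),\qquad c=\frac{\alpha+1-h}{2\sqrt\alpha},
\]
where $\mathsf U_j$ is the Chebyshev polynomial of the second kind and $\mathsf U_{-1}=0$. On the limiting interval $|c|\le1$, so $|\mathsf U_j(c)|\le j+1$. This proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

\subsection{Replacing a word by a bounded number of sets}

In this subsection, $Q_1,\dots,Q_m$ are orthogonal projections on any Hilbert space, and $m\le2\alpha\ell$. For $S\subseteq[m]$, let $Q_S$ project onto the intersection of the ranges of the $Q_i$, $i\in S$. Put $P_S=I-Q_S$ and $H_S=\sum_{i\in S}(I-Q_i)$. We use the condition
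\begin{equation}\label{eq:orth}
\norm{H_S-P_S}\le C(|S|/\ell)^{1/3}\qquad\text{whenever }|S|\le h_0\ell.
\end{equation}
By Fact~\ref{fact:norms}(a), the stack chain satisfies it for any $C\ge4$ and $h_0<1/16$.

\begin{lemma}\label{lem:coarse}
Given $\alpha,C,h_0,T,\eta>0$, there are integers $R,d$ such that the following holds for large $\ell$. To every word $w$ of length at most $Tm$ one can assign sets $S_1,\dots,S_R\subseteq[m]$ so that, for every family satisfying \eqref{eq:orth}, the operator
\[
M=(I-H_{S_1})^d\cdots(I-H_{S_R})^d
\]
satisfies $\norm M\le1$ and $\norm{Q_w-M}\le\eta$.
\end{lemma}

\begin{proof}
We first show that errors do not accumulate along a product. Suppose that words $u_r$ have letter sets $S_r$, and that $D_r=Q_{u_r}-Q_{S_r}$ has norm at most $b\in(0,1)$. Note that $D_r=P_{S_r}D_rP_{S_r}$. Let $x_r=Q_{u_r}x_{r-1}$ and $x_r'=Q_{S_r}x_{r-1}'$, with $x_0=x_0'$. Then
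\[
x_r-x_r'=Q_{S_r}(x_{r-1}-x_{r-1}')+D_rx_{r-1}
\]
is an orthogonal sum, and
\[
\norm{x_{r-1}}^2-\norm{x_r}^2=\norm{P_{S_r}x_{r-1}}^2-\norm{D_rx_{r-1}}^2\ge(b^{-2}-1)\norm{D_rx_{r-1}}^2.
\]
Summing over $r$ shows that, for any number of factors,
\begin{equation}\label{eq:quad}
\Big\lVert\prod_rQ_{u_r}-\prod_rQ_{S_r}\Big\rVert\le\frac{b}{\sqrt{1-b^2}}.
\end{equation}

Choose $h\le h_0$ with $6Ch^{1/3}\le\min\{1,\eta\}/4$. We claim that if $|u|\le2^j\le h\ell$ and $u$ has letter set $S$, then
\[
\norm{Q_u-Q_S}\le b_j:=6C(2^j/\ell)^{1/3}.
\]
For $j=0$ the difference is zero. For $j\ge1$, split $u$ into two words of length at most $2^{j-1}$, with letter sets $S'$ and $S''$. By induction and \eqref{eq:quad},
\[
\norm{Q_u-Q_{S'}Q_{S''}}\le\tfrac{4}{\sqrt{15}}\,2^{-1/3}b_j\le\tfrac56b_j.
\]
Since $S=S'\cup S''$, we have $Q_{S'}H_SQ_{S''}=0$. Hence $Q_{S'}Q_{S''}-Q_S=Q_{S'}(P_S-H_S)Q_{S''}$, which has norm at most $b_j/6$. This proves the claim.

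Take the largest $j$ with $2^j\le h\ell$. Cut $w$ into $R=\lceil4\alpha T/h\rceil$ pieces of length at most $2^j$, allowing empty pieces, and let $S_r$ be their letter sets. The claim and \eqref{eq:quad} give $\norm{Q_w-Q_{S_1}\cdots Q_{S_R}}\le\eta/2$. By \eqref{eq:orth}, $(I-H_{S_r})^d$ is a contraction within $4^{-d}$ of $Q_{S_r}$. Choose $d$ with $R4^{-d}\le\eta/2$.
\end{proof}

\subsection{Analysis in the Fourier domain}

Under the unitary Fourier transform along tubes, multiplication by $\cQ_i$ becomes $p$ copies of $\bigoplus_kQ_i^{(k)}$ \cite[Section~5]{MM}. Here $Q_i^{(k)}$ projects onto the kernel of row $i$ of the $k$th Fourier slice. Up to scaling, that slice is an $m\times\ell$ matrix $\mathbf G$ of independent standard Gaussians, real if $2k\equiv0\pmod n$ and complex otherwise. Only these two laws occur, so the estimates below are uniform in $k$.

\emph{Near-orthogonality at one frequency.} Let $\mathbf G_S$ consist of the rows in a set $S$ of size $s$. With probability at least $1-2e^{-u^2}$,
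\[
\norm{\ell^{-1}\mathbf G_S\mathbf G_S^*-I}\le c\max\{\kappa,\kappa^2\},\qquad \kappa=(\sqrt s+u)/\sqrt\ell,
\]
for an absolute constant $c$ \cite[Theorem~4.6.1]{Vershynin}. The same net argument covers the complex case. Take $u^2=2s\ln(em/s)$. A union bound over all $S$ has failure probability at most $2\sum_{s=1}^m(em/s)^{-s}\to0$, and $\kappa=O((s/\ell)^{1/3})$. When the displayed bound is at most $1/2$, normalizing the rows multiplies it by at most $4$. The normalized Gram matrix has the same nonzero eigenvalues as $H_S$. Thus \eqref{eq:orth} holds with probability $1-o(1)$, for some $C\ge4$ and $h_0<1/16$ depending only on $\alpha$.

Fix $\eta\in(0,1)$, and take $R,d$ from Lemma~\ref{lem:coarse}. For sets $S_1,\dots,S_R$, write $M$, $M^{(k)}$ and $\cM$ for the polynomial of that lemma in the stack chain, at frequency $k$, and on tensors.

\emph{Traces at one frequency.} We claim that
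\begin{equation}\label{eq:traces}
\max_{S_1,\dots,S_R}\big|\ell^{-1}\tr M^{(k)}-\tau(M)\big|\to0\quad\text{in probability.}
\end{equation}
With probability $1-o(1)$, all squared row norms are $(1+o(1))\ell$ and $\norm{\mathbf G}\le c'\sqrt\ell$, where $c'$ depends on $\alpha$. We may therefore replace each $H_S$ by $\ell^{-1}\mathbf G_S^*\mathbf G_S$, with uniform error $o(1)$.

First consider any deterministic sequence of choices of sets. The sets cut $[m]$ into $2^R$ cells, and each $H_{S_r}$ is a sum over cells. Pass to a subsequence along which the cell sizes divided by $\ell$ converge. The cell matrices are independent Wishart matrices. By asymptotic freeness \cite{HP}, their normalized mixed traces converge in probability to the moments of a free family of free Poisson variables, whose rates are the limiting sizes. A cell of size $o(\ell)$ gives the zero variable. In the stack chain, the cell operators are free sums of projections of trace $1/\ell$, and the free Poisson limit theorem \cite{NS} gives the same limit. Since the sequence was arbitrary, the probability of any fixed deviation in \eqref{eq:traces} for a single choice of sets tends to zero, uniformly in that choice.

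On the convex set $\norm{\mathbf G}\le c'\sqrt\ell$, the real and imaginary parts of the normalized trace are $O(1/\ell)$-Lipschitz in the Frobenius norm. Extend them to all $\mathbf G$ with the same Lipschitz constant. By the preceding paragraph, their medians are uniformly within $o(1)$ of $\tau(M)$ and $0$. Gaussian concentration bounds the probability of any fixed deviation from the median by $e^{-\Omega(\ell^2)}$. A union bound over the $2^{mR}$ choices of sets proves \eqref{eq:traces}.

\emph{All frequencies together.} Call a frequency \emph{good} if \eqref{eq:orth} holds there and the maximum in \eqref{eq:traces} is at most $\eta$. By Markov's inequality, all but a fraction $\eta$ of the frequencies are good with probability $1-o(1)$. Condition on such an $\cA$. Let $\Pi$ project onto the good frequencies, and put $D=\ell pn$. For the sets assigned to any word,
\[
\norm{\cM\Pi}\le1,\qquad |D^{-1}\tr(\cM\Pi)-\tau(M)|\le2\eta.
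\]

The initial error $\cE^0=-\cX^\star$ is a standard Gaussian vector in $\R^D$, independent of $\cA$. For any fixed contraction $Y$, the Hanson--Wright inequality \cite[Theorem~6.2.1]{Vershynin} gives
\[
\Prob\big(|\langle\cE^0,Y\cE^0\rangle-\tr Y|>\eta D\big)\le4e^{-c''\eta^2D}
\]
with an absolute $c''>0$. Since $np\to\infty$, we have $D/m\to\infty$. A union bound therefore covers $Y=I$, $Y=I-\Pi$ and the at most $2^{mR}$ operators $\cM\Pi$. This is the only use of the condition $np\to\infty$.

The operators $\cQ_w$ and $\cM$ commute with $\Pi$. Lemma~\ref{lem:coarse}, applied at each good frequency and to the stack chain, gives
\[
|\langle\cE^0,(\cQ_w-\cM\Pi)\cE^0\rangle|\le\eta\norm{\cE^0}_F^2+\norm{(I-\Pi)\cE^0}_F^2,\qquad |\tau(Q_w)-\tau(M)|\le\eta.
\]
Combining these estimates, the maximum in Theorem~\ref{thm:transfer} is $O(\eta)$ with probability $1-o(1)$. Since $\eta$ is arbitrary, the first statement follows. The second follows by applying the first to $w\bar w$, since both quantities lie in $[0,1]$.\qed

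\begin{thebibliography}{99}

\bibitem{DeSa} C. De Sa, T. D. Ahle, Y. Bulatov and C. R\'e. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

\bibitem{DR} P. Diaconis and A. Ram. Analysis of systematic scan Metropolis algorithms using Iwahori--Hecke algebra techniques. \emph{Michigan Math. J.} 48, 2000.

\bibitem{HM} J. Haddock and A. Ma. Greed works: an improved analysis of sampling Kaczmarz--Motzkin. arXiv:1912.03544, 2019.

\bibitem{HP} F. Hiai and D. Petz. \emph{The Semicircle Law, Free Random Variables and Entropy}. American Mathematical Society, 2000.

\bibitem{KM} M. E. Kilmer and C. D. Martin. Factorization strategies for third-order tensors. \emph{Linear Algebra Appl.} 435, 2011.

\bibitem{MM} A. Ma and D. Molitor. Randomized Kaczmarz for tensor linear systems. arXiv:2006.01246, 2020.

\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

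\bibitem{Nutini} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838, 2016.

\bibitem{Paquette} C. Paquette, K. Lee, F. Pedregosa and E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. \emph{Conference on Learning Theory}, 2021.

\bibitem{PW} Y. Peres and P. Winkler. Can extra updates delay mixing? \emph{Comm. Math. Phys.} 323, 2013.

\bibitem{RR} B. Recht and C. R\'e. Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. arXiv:1202.4184, 2012.

\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.

\bibitem{Takacs} L. Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.

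\bibitem{Tang} L. Tang, Y. Yu, Y. Zhang and H. Li. Sketch-and-project methods for tensor linear systems. arXiv:2201.00667, 2022.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Wang} Y. Wang, Y. Sun, D. Han and J. Xie. Linear convergence of Gearhart--Koshy accelerated Kaczmarz methods for tensor linear systems. arXiv:2604.05816, 2026.

\bibitem{YD} R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

\end{thebibliography}

\end{document}
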